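\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pidx}{\pi_{idx}}

\title{Value of Information Scheduling:\\ A Corrected Optimality Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}
We revisit the problem of sending queued, noisy samples of a stable scalar Gauss Markov process, with coefficient $a$, over a link of reliability $p$ to a filter with constant gain $K$. Singh, Kamath and Kumar stated that an index rule minimizes the cumulative mean squared error when the filter is stable and $K\le(1-a^2)/a^2$. That statement is false as printed, and we prove a corrected one. Their analysis evaluates the error by a variance recursion that omits a cross term. For the cost defined by this recursion, we show that the index rule is optimal among non-idling policies, for all horizons, sensors and arrival processes, if and only if $pK(2-K)\le(1-a^2)/a^2$. The proof of optimality consists of a counting argument and one summation by parts. For the actual mean squared error, and non-idling policies that do not read the measured values, the same guarantee holds if and only if, in addition, $K\in\{0,1\}$.

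\section{Introduction}
A node that forwards measurements to a remote estimator often has to choose between a recent packet from a poor sensor and an older packet from a good one. Singh, Kamath and Kumar~\cite{skk} proposed to make this choice with an index that combines age and precision. Their main result~\cite[Theorem~1 and Corollary~1]{skk} asserts that the resulting Index Policy minimizes the cumulative mean squared error $J$, provided that $|a|<1$, $|a(1-K)|<1$ and
\begin{align}\label{eq:old}
K\le (1-a^2)/a^2 .
\end{align}

This assertion cannot be proved as it stands, for two separate reasons.
\begin{enumerate}
\item The bound~\eqref{eq:old} is too weak. The proof of~\cite[Lemma~5]{skk} arrives at the sufficient condition $K(2-K)\le(1-a^2)/a^2$ and then replaces it by~\eqref{eq:old}, which does not imply it. The conclusion itself fails for $a^2=2/3$ and $K=1/2$, with two packets and five time-slots.
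\item The calculation drops the correlation between the current error and the process noise accumulated since a packet was generated, as Ma and Zhou~\cite{mazhou} observed. It therefore evaluates a different quantity, which we call the \emph{nominal cost} $\bar J$.
\end{enumerate}

When, then, is the Index Policy optimal, and why? We show that it minimizes $\bar J$ among non-idling policies if $0<|a|<1$ and
\begin{align}\label{eq:new}
pK(2-K)\le (1-a^2)/a^2
\end{align}
(Theorem~\ref{th:main}). This includes the whole range reached in the proof of~\cite[Lemma~5]{skk}. The reason is short. Each packet has a fixed key, and the Index Policy leaves the largest possible total key in the queue at every time. Summation by parts expresses the excess cost of any other policy as a weighted sum of its shortfalls in total key, and~\eqref{eq:new} makes every term nonnegative in expectation.

Both corrections are forced. If~\eqref{eq:new} fails, the Index Policy can be beaten in both $\bar J$ and $J$. If $K\notin\{0,1\}$, it can be beaten in $J$ (Theorem~\ref{th:sharp}). For all remaining parameters it does minimize $J$ among non-idling policies that ignore the measured values (Corollary~\ref{cor:true}).

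\section{Related Works}
The age of information~\cite{kaul} measures how stale the data at a destination is, without regard to its precision. The model studied here, the index, and the observation that differences of indices scale as $a^{2t}$ are all due to~\cite{skk}. The argument there exchanges two packets and follows them up to two stopping times. It then passes through a sequence of intermediate policies and ends with a dynamic programming induction. We know of no other proof. Ours compares the Index Policy with an arbitrary policy directly, and needs none of these steps.

Ma and Zhou~\cite{mazhou} identified the missing correlation, derived the exact error for a given sequence of delays and precisions, and proposed a sliding window scheduler. Lemma~\ref{lemma:true} is a qualitative form of their formula, which we reprove for a lossy link.

Our counting argument comes from the theory of priority queues. The $c\mu$ rule is optimal for arbitrary arrivals and geometric service~\cite{bvw,bmm}, and Nain and Towsley~\cite{nt} showed by forward induction that a fixed priority rule minimizes a weighted workload on every sample path. Lemma~\ref{lemma:count} is a version of that fact for unit packets. Passing from partial sums to weighted sums by summation by parts is also classical. What we add is the identity~\eqref{eq:gap}, which reduces the estimation problem to this queueing fact, together with the exact condition~\eqref{eq:new} and the counterexamples. No result from these references is assumed below.

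\section{Setup}
Time-slots are numbered $t=1,\ldots,T$. Throughout, $0<|a|<1$, $0<p\le1$ and $K\in\mathbb{R}$. (If $a=0$, all policies have the same cost.) We write
\begin{align*}
q:=a^2,\qquad \beta:=qK(2-K),
\end{align*}
so that $q-\beta=q(1-K)^2\ge0$.

\emph{Process and Sources}: The process evolves as $x(t+1)=ax(t)+w(t)$, where the $w(t)$ are i.i.d.\ $N(0,\sigma^2)$ and $\sigma>0$. A packet $\psi$ has a time stamp $t_\psi\ge1$ and carries $y_\psi=x(t_\psi)+\sigma_\psi w_\psi$. The $w_\psi$ are i.i.d.\ $N(0,1)$, and $\sigma_\psi$ is the noise level of one of finitely many sensors.

\emph{Network Node}: Finitely many packets join the queue at the start of each slot, none before its time stamp. The arrival process, which includes stamps and noise levels, is otherwise arbitrary. Let $Q(t)$ be the set of waiting packets after the arrivals of slot $t$. The link states $z_t$ are i.i.d.\ Bernoulli$(p)$. One packet may be sent per slot, and it is delivered, acknowledged and removed if $z_t=1$. Let $d_t$ be the indicator of a delivery, and let $\psi(t)$ be the delivered packet, with $\psi(t)=\emptyset$ if $d_t=0$.

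\emph{Filtering}: If $d_t=0$, then $\hat x(t+1)=a\hat x(t)$. If a packet $\psi$ of age $\tau=t-t_\psi$ is delivered, then
\begin{align}\label{eq:filter}
\hat x(t+1)=a\hat x(t)+aK\left(a^{\tau}y_\psi-\hat x(t)\right).
\end{align}
This is the filter~\cite[eq.~(32)]{skk} from which the index is derived; the earlier display~\cite[eq.~(2)]{skk} has one factor of $a$ fewer on $y_\psi$. The pair $(x(1),\hat x(1))$ has finite second moments. This pair, the two noise sequences, the arrival process and the link states are mutually independent. With $e(t):=x(t)-\hat x(t)$, the actual cost is
\begin{align*}
J(\pi):=\E_\pi\sum_{t=1}^Te^2(t).
\end{align*}

\emph{Policies}: As in the proof in~\cite{skk}, all policies are \emph{non-idling}: they send a packet whenever $Q(t)\ne\emptyset$. A policy may be randomized and may use the entire history, but it does not know the current or future link states. It is \emph{oblivious} if it uses only the arrival process, the acknowledgements and its own independent randomization. An \emph{instance} is a choice of horizon, initial pair, sensors and arrival process.

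\section{The Index and the Nominal Cost}
When $\psi$ is delivered at age $\tau$, equation~\eqref{eq:filter} gives
\begin{align}
e(t+1)={}&a(1-K)e(t)\notag\\
&+aK\left(\xi_t-a^\tau\sigma_\psi w_\psi\right)+w(t),\label{eq:error}
\end{align}
where $\xi_t:=x(t)-a^\tau x(t_\psi)=\sum_{l=1}^{\tau}a^{l-1}w(t-l)$. For a fixed packet, the variance of the second line of~\eqref{eq:error} is the index of~\cite{skk},
\begin{align*}
W^2_\psi(t):=\sigma^2+qK^2\left(q^\tau\sigma_\psi^2+\sigma^2\,\frac{1-q^\tau}{1-q}\right).
\end{align*}
Without a delivery we have $e(t+1)=ae(t)+w(t)$, and we put $W^2_\emptyset(t):=\sigma^2$. Treating the two lines of~\eqref{eq:error} as uncorrelated, as in~\cite[eqs.~(7), (25)]{skk}, gives the following cost.

\begin{definition}(Nominal Cost)
Let $P(1):=\E e^2(1)$ and
\begin{align}\label{eq:P}
P(t+1):=(q-\beta d_t)P(t)+W^2_{\psi(t)}(t).
\end{align}
The nominal cost is $\bar J(\pi):=\E_\pi\sum_{t=1}^TP(t)$.
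\end{definition}

\begin{definition}(Index Policy)
In each slot, $\pidx$ sends a packet of $Q(t)$ that minimizes $W^2_\psi(t)$. Ties are broken by any oblivious rule.
\end{definition}

Substituting $\tau=t-t_\psi$ separates the packet from the time:
\begin{align}
W^2_\psi(t)&=\sigma^2+\frac{qK^2\sigma^2}{1-q}+q^{t+1}c_\psi,\label{eq:key}\\
c_\psi&:=K^2q^{-t_\psi}\left(\sigma_\psi^2-\frac{\sigma^2}{1-q}\right).\notag
\end{align}
We call $c_\psi$ the \emph{key} of $\psi$. Thus $\pidx$ always sends a packet of least key.

\section{Optimality of the Index Policy}
\begin{assumption}\label{assum}
Condition~\eqref{eq:new} holds, i.e., $p\beta\le1-q$.
\end{assumption}

The bound~\eqref{eq:old} implies Assumption~\ref{assum} if $p\le1/2$ or $K\notin(0,1)$. Also, since $K(2-K)\le1$, the assumption holds for every gain if $a^2\le1/(1+p)$.

\begin{lemma}\label{lemma:count}
Suppose that two queues start with the same packets, receive the same arrivals, and each lose exactly $d_t\in\{0,1\}$ packets in slot $t$. If the first always loses a packet of least key, then its total key is at all times at least that of the second.
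\end{lemma}
\begin{proof}
Fix $\theta\in\mathbb{R}$. Let $n_t$ and $n'_t$ count the packets of key at most $\theta$ in the two queues, and let $A_t$ count such arrivals. Then
\begin{align*}
n_{t+1}&=(n_t-d_t)^++A_{t+1},\\
n'_{t+1}&\ge(n'_t-d_t)^++A_{t+1},
\end{align*}
so $n_t\le n'_t$ by induction. Taking $\theta$ to be the $j$-th smallest key in the first queue shows that the $j$-th smallest key in the second is no larger. The queues have equal length, so summing over $j$ gives the claim.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{assum}, $\bar J(\pidx)\le\bar J(\pi)$ for every instance and every non-idling policy $\pi$.
\end{theorem}
\begin{proof}
Run both policies on the same arrivals and link states. Neither idles, so by induction they have the same queue lengths and the same $d_t$. Let $D_t$ be the total key of $Q(t)$ under $\pidx$ minus that under $\pi$. Then $D_1=0$, and $D_t\ge0$ by Lemma~\ref{lemma:count}. The increment $D_{t+1}-D_t$ is the key delivered by $\pi$ minus the key delivered by $\pidx$, and is zero if $d_t=0$. In particular $D_t$ is bounded. By~\eqref{eq:key}, the last term of~\eqref{eq:P} under $\pi$ minus that under $\pidx$ equals $q^{t+1}(D_{t+1}-D_t)$.

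Define weights, common to both policies, by
\begin{align*}
G_{T+1}:=0,\qquad G_t:=1+(q-\beta d_t)G_{t+1}\ge0 .
\end{align*}
Multiplying~\eqref{eq:P} by $G_{t+1}$ and summing over $t\le T$ gives
\begin{align}\label{eq:unroll}
\sum_{t=1}^TP(t)=G_1P(1)+\sum_{t=1}^{T-1}G_{t+1}W^2_{\psi(t)}(t).
\end{align}
Subtract the two costs and sum by parts, using $G_t-qG_{t+1}=1-\beta d_tG_{t+1}$:
\begin{align}
\bar J(\pi)-\bar J(\pidx)&=\E\sum_{t=1}^{T-1}q^{t+1}G_{t+1}(D_{t+1}-D_t)\notag\\
&=\sum_{t=2}^{T}q^t\,\E\left[D_t(1-\beta d_tG_{t+1})\right].\label{eq:gap}
\end{align}
If $\beta\le0$, every term is nonnegative. If $\beta>0$, then $G_{t+1}\le1+q+q^2+\cdots=1/(1-q)$. Moreover $d_t\le z_t$, and $z_t$ is independent of $D_t$, which is determined before the transmission in slot $t$. Hence
\begin{align*}
\E\left[D_t(1-\beta d_tG_{t+1})\right]\ge\left(1-\frac{p\beta}{1-q}\right)\E D_t\ge0 .
\end{align*}
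\end{proof}

To pass from $\bar J$ to $J$, we need to know what the omitted cross term depends on. The next lemma is proved in the Appendix.

\begin{lemma}\label{lemma:true}
For every oblivious policy $\pi$,
\begin{align*}
J(\pi)=\bar J(\pi)+K(1-K)\,\E_\pi\Gamma,
\end{align*}
where $\Gamma$ is a fixed function of the delivery slots and of the time stamps delivered in them.
\end{lemma}

\begin{corollary}\label{cor:true}
Let Assumption~\ref{assum} hold, and let $\pi$ be oblivious and non-idling.
\begin{enumerate}
\item If $K\in\{0,1\}$, or if the queue never holds two different time stamps at once, then $J(\pidx)\le J(\pi)$.
\item In any instance, let $\pi'$ simulate $\pi$ and send, from its own queue, a most precise packet with the time stamp that $\pi$ selects. Then $J(\pi')\le J(\pi)$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) Either the correction in Lemma~\ref{lemma:true} vanishes, or both policies deliver the same stamps in the same slots and have the same correction. Now apply Theorem~\ref{th:main}.

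2) By induction, $\pi$ and $\pi'$ hold equally many packets of each stamp. So $\pi'$ is well defined and has the same correction as $\pi$. Among packets of one stamp, a most precise one has least key. Applying Lemma~\ref{lemma:count} to each stamp separately gives $D_t\ge0$ with $\pi'$ in place of $\pidx$. The proof of Theorem~\ref{th:main} uses the index rule only through this inequality, so $\bar J(\pi')\le\bar J(\pi)$.
\end{proof}

\section{Necessity of the Conditions}
\begin{theorem}\label{th:sharp}
Fix $a$, $p$, $K$ and $\sigma$.
\begin{enumerate}
\item If Assumption~\ref{assum} fails, then in some instance an oblivious non-idling policy that departs from the index rule only in slot $1$ has strictly smaller $\bar J$ and $J$ than $\pidx$.
\item If $K\notin\{0,1\}$, then in some instance with $T=3$ an oblivious non-idling policy has strictly smaller $J$ than $\pidx$.
\end{enumerate}
\end{theorem}
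\begin{proof}
1) Let $Q(1)$ consist of two packets with stamp $1$ and variances $\sigma_1^2<\sigma_2^2$, with no later arrivals. Since $p\beta>1-q$, we have $K\ne0$, so their keys differ by some $\delta>0$. Let $\tilde\pi$ try the noisier packet in slot $1$ and follow the index rule afterwards.

For $t\ge2$, we have $D_t=\delta$ if $z_1=1$ and $z_2=\cdots=z_{t-1}=0$, and $D_t=0$ otherwise. In the first case $d_t=z_t$. A delivery in slot $t$ then empties the queue, which gives $G_{t+1}=(1-q^{T-t})/(1-q)$. By~\eqref{eq:gap}, $\bar J(\tilde\pi)-\bar J(\pidx)$ equals
\begin{align*}
p\delta\sum_{t=2}^Tq^t(1-p)^{t-2}\left(1-p\beta\,\frac{1-q^{T-t}}{1-q}\right),
\end{align*}
with $0^0=1$. By dominated convergence, as $T\to\infty$ this tends to
\begin{align*}
\frac{p\delta q^2}{1-q(1-p)}\left(1-\frac{p\beta}{1-q}\right)<0 .
\end{align*}
The two packets have the same stamp, so by Lemma~\ref{lemma:true} the difference in $J$ is the same.

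2) Let the only packets be $\psi_1,\psi_2$, with stamps $1,2$ and variances $\sigma_1^2,\sigma_2^2$, both arriving in slot $2$. Put $g:=qK(1-K)\sigma^2\ne0$. Since $qK^2>0$, we can choose positive variances such that
\begin{align*}
W^2_{\psi_1}(2)-W^2_{\psi_2}(2)=qK^2(q\sigma_1^2+\sigma^2-\sigma_2^2)=-g .
\end{align*}
Here $e(2)=ae(1)+w(1)$, while $\xi_2=w(1)$ for $\psi_1$ and $\xi_2=0$ for $\psi_2$. The cross term in the expected square of~\eqref{eq:error} is therefore $2g$ for $\psi_1$ and $0$ for $\psi_2$. So the actual cost of sending $\psi_1$ minus that of sending $\psi_2$ is $p(-g+2g)=pg$. This has the opposite sign to the difference of the indices, so $\pidx$ makes the strictly worse choice.
\end{proof}

\emph{A Numerical Counterexample}: The following case can be checked without any of the results above. Take $a^2=2/3$, $K=1/2$, $p=1$ and $T=5$, which satisfy all the hypotheses of~\cite[Theorem~1]{skk}. Use the two packets of part~1). Both measure $x(1)$, so their order affects only the sensor noise in the error. By~\eqref{eq:filter}, the sensor variances of the packets sent first and second enter $J$ with respective weights
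\begin{align*}
\tfrac16+\tfrac1{36}+\tfrac1{54}+\tfrac1{81}=\tfrac{73}{324},\qquad
\tfrac19+\tfrac2{27}+\tfrac4{81}=\tfrac{76}{324}.
\end{align*}
Hence $J(\pidx)-J(\tilde\pi)=(\sigma_2^2-\sigma_1^2)/108>0$. For the filter displayed in~\cite[eq.~(2)]{skk}, both weights are divided by $a^2$, and the Index Policy still loses.

\section{Several Processes on a Shared Link}
The same proof covers the multi-process model of~\cite{skk}. Process $i\in\{1,\ldots,N\}$ has its own queue, a coefficient $0<|a_i|<1$, a gain $K_i$ and a nominal cost $\bar J_i$. In slot $t$ the link is offered to queue $u_1(t)$, which must send a packet if it has one. The $u_1(t)$ are i.i.d., independent of the other random inputs, and equal to $i$ with probability $p_i$. The choice of packet may depend on the history of all the queues.

\begin{corollary}
If $pp_iK_i(2-K_i)\le(1-a_i^2)/a_i^2$ for all $i$, then using the Index Policy within every queue minimizes each $\bar J_i$, and hence their sum.
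\end{corollary}
\begin{proof}
Repeat the proof of Theorem~\ref{th:main} for queue $i$, replacing $z_t$ by $z_t\mathbf{1}\{u_1(t)=i\}$. This variable is the same for all policies, has mean $pp_i$, and is independent of $D_t$.
\end{proof}

\section{Conclusion}
For a stable process, the Index Policy minimizes the nominal cost among non-idling policies in every instance exactly when $pK(2-K)\le(1-a^2)/a^2$. Both directions follow from the identity~\eqref{eq:gap}. Among oblivious non-idling policies, it minimizes the actual error in every instance exactly when this inequality holds and $K\in\{0,1\}$. For other gains satisfying the inequality, it still orders packets of equal age correctly. We have not determined a policy that minimizes the actual error when packets of different ages compete and $K\notin\{0,1\}$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lemma:true}}
Let $\mathcal H$ be generated by the arrival process, the link states and the randomization of $\pi$. Since $\pi$ is oblivious, $\mathcal H$ determines the whole schedule. It is also independent of the initial pair and of the noises.

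Condition on $\mathcal H$, and suppose that $\psi$ is delivered in slot $t$. This packet has not been delivered before. Thus $w_\psi$ and $w(t)$ are centered, and are independent of each other and of $(e(t),\xi_t)$. Put $m(t):=\E[e^2(t)\mid\mathcal H]$ and $\gamma_t:=\E[e(t)\xi_t\mid\mathcal H]$, with $\gamma_t:=0$ when $d_t=0$. Squaring~\eqref{eq:error}, or $e(t+1)=ae(t)+w(t)$ when $d_t=0$, gives
\begin{align*}
m(t+1)={}&(q-\beta d_t)m(t)+W^2_{\psi(t)}(t)\\
&+2qK(1-K)\gamma_t .
\end{align*}
Since $m(1)=P(1)$, the summation that gave~\eqref{eq:unroll} yields the stated formula with
\begin{align*}
\Gamma=2q\sum_{t=1}^{T-1}G_{t+1}\gamma_t .
\end{align*}
The weights $G_{t+1}$ depend only on the delivery slots. Given $\mathcal H$, the error $e(t)$ is a linear combination of the initial pair, the process noises and the sensor noises, while $\xi_t$ involves process noises alone. So $\gamma_t$ depends only on the coefficients of the process noises in $e(t)$ and $\xi_t$. By~\eqref{eq:error}, these are determined by the delivery slots and the delivered stamps. \hfill$\blacksquare$

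\subsection{The Restrictions on Policies}
The problem statement in~\cite{skk} lets the scheduler read $y_\psi$, although the analysis there does not account for this. Neither of our restrictions on policies can be dropped where it is imposed. Take $a^2\le1/2$, $K=1$, $T=2$ and $x(1)=\hat x(1)=0$, with two packets of positive variance in $Q(1)$. Delivering $\psi$ gives $e(2)=w(1)-ay_\psi$. Idling gives $e(2)=w(1)$, which beats $\pidx$ in both $J$ and $\bar J$. Among non-idling policies, sending the packet with the smaller $|y_\psi|$ gives a strictly smaller $J$ than any oblivious choice.

\begin{thebibliography}{9}
\bibitem{skk}
R.~Singh, G.~K. Kamath, and P.~R. Kumar, ``Optimal information updating based on value of information,'' in \emph{57th Annual Allerton Conference on Communication, Control, and Computing}, 2019, pp. 847--854. Statement and equation numbers refer to arXiv:1908.01119.

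\bibitem{mazhou}
H.~Ma and S.~Zhou, ``Noisy sensor scheduling in wireless networked control systems: Freshness or precision,'' arXiv:2201.01113, 2022.

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{bvw}
C.~Buyukkoc, P.~Varaiya, and J.~Walrand, ``The $c\mu$ rule revisited,'' \emph{Advances in Applied Probability}, vol.~17, pp. 237--238, 1985.

\bibitem{bmm}
J.~S. Baras, D.-J. Ma, and A.~M. Makowski, ``$K$ competing queues with geometric service requirements and linear costs: The $\mu c$-rule is always optimal,'' \emph{Systems and Control Letters}, vol.~6, no.~3, pp. 173--180, 1985.

\bibitem{nt}
P.~Nain and D.~Towsley, ``Stochastic scheduling in a multiclass G/G/1 queue,'' INRIA research report, HAL inria-00076986.
\end{thebibliography}
\end{document}
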